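# Monotonicity of Ordinal Comparison: A Sharp Threshold for Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai showed that, for normal observations, the probability that the largest of $N$ sample means belongs to one of the $M$ best designs is nondecreasing in the sample size. We determine how far this result extends when all designs are observed in i.i.d. additive noise with a density $e^{-V}$ satisfying $1\le V''\le\kappa$. Monotonicity holds for all such densities, all $M,N$, and all means if and only if $\kappa\le2$. More precisely, $s>t$ samples are always at least as good as $t$ samples if and only if $s\ge(\kappa-1)t$. Otherwise, with sufficiently many designs, the probability can fall from nearly one to nearly zero. For each $\kappa>2$, the worst-case time at which monotonicity sets in is of order $\log N$. For a fixed density, apart from one boundary case, log-concavity of the Cramér rate function on the positive half-line decides whether this time is bounded or of order $\log N$. If the designs may have different noise scales, the normal law is the only continuous law of finite variance for which monotonicity always holds.

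**Key Words.** Ordinal optimization, probability of correct selection, dispersive order, large deviations.

## 1. Introduction

This paper asks when a longer simulation gives a more reliable ordinal comparison. In ordinal comparison (Ref. 1), several designs are simulated for the same length of time, and the one with the best observed performance is selected. The selection is correct if this design is among the $M$ truly best. Write $P(t)$ for the probability of a correct selection after $t$ observations of each design. If $P$ is nondecreasing, a confidence level reached at one run length remains valid at all longer ones.

Dai (Ref. 2) proved that $1-P(t)$ decays exponentially under moment conditions. He also proved that $P$ is nondecreasing for i.i.d. normal observation vectors, showed that this can fail for two-point noise, and asked for conditions that ensure monotonicity (Ref. 2, Theorem 5.2, Remark 5.1, and Section 6(ii)).

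The exponential rate has since been studied in detail (Refs. 3–5), but a rate does not compare $P(t)$ with $P(t+1)$. Peng, Chen, Fu, and Hu (Ref. 6) found nonmonotonicity in normal models when extra observations go to only some of the designs. Here all designs are sampled equally. For two designs with i.i.d. log-concave noise, monotonicity follows from the peakedness theorem of Proschan (Ref. 7), since the difference of the noises is symmetric and log-concave. For any number of designs and a noise density $e^{-V}$ with $1\le V''\le\kappa$, the contraction theorem of Caffarelli (Ref. 8) yields $P(s)\ge P(t)$ when $s\ge\kappa t$; see Remark 3.1. This does not give monotonicity for any $\kappa>1$.

We show that the exact condition is $s\ge(\kappa-1)t$. Thus monotonicity holds throughout the class $\kappa\le2$. For every $\kappa>2$, on the other hand, any finite list of numbers in $(0,1)$ occurs as a list of consecutive values of $P$, for a suitable symmetric noise and sufficiently many designs. We then determine how late such failures can occur. The answer is a constant multiple of $\log N$, regardless of the gaps between the designs.

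The proofs use the dispersive order. Its role in comparing noises is known from location experiments (Ref. 9) and tournaments (Ref. 10). We also use a convolution theorem of Lewis and Thompson (Ref. 11), the heat-flow transport of Kim and Milman (Ref. 12), and the saddlepoint expansion of Daniels (Ref. 13). To our knowledge, the threshold, the examples showing that it is sharp, and the onset time are new.

Section 2 describes the model. Section 3 establishes the threshold, and Section 4 treats the onset time. Section 5 considers unequal noise scales. Section 6 lists the questions left open.

## 2. Problem Statement

There are $N\ge2$ designs $\theta_1,\dots,\theta_N$ with performance measures $J_1>\dots>J_N$. The first $M$, where $1\le M<N$, are called good, and the others bad. The estimates are
$$L(\theta_k,t)=J_k+Y_k(t),\qquad Y_k(t)=\frac1t\sum_{i=1}^t\xi_{k,i},\qquad t=1,2,\dots$$
In Sections 3 and 4 we assume that:

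(A1) the variables $\xi_{k,i}$ are i.i.d. over both indices, with mean zero and density $f$.

A *problem* with noise $f$ is a choice of $N$, $M$, and $J_1,\dots,J_N$. In terms of the indicator process of Ref. 2,
$$P(t)=\mathrm{Prob}[I_{M,N}(t)=1]=\mathrm{Prob}\Big[\max_{i\le M}L(\theta_i,t)\ge\max_{j>M}L(\theta_j,t)\Big].$$
We write $Y(t)$ for a copy of $Y_k(t)$ and $g_t$ for its density.

**Definition 2.1.** Let $0<\alpha\le\beta<\infty$. A positive density $e^{-V}$ on $\mathbb R$ is of *type* $[\alpha,\beta]$ if $\alpha\le V''\le\beta$, in the sense that $V-\alpha x^2/2$ and $\beta x^2/2-V$ are convex. The class $\mathcal F_\kappa$ consists of the zero-mean densities of type $[1,\kappa]$.

A change of units reduces type $[\alpha,\beta]$ to type $[1,\beta/\alpha]$. Symmetry is not required.

**Definition 2.2.** We write $X\le_d X'$ (dispersive order) if the distance between any two quantiles of $X$ is at most the distance between the corresponding quantiles of $X'$.

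For positive densities, this means that the increasing map carrying the law of $X'$ to that of $X$ is 1-Lipschitz.

## 3. Threshold for Monotonicity

**3.1. Basic Properties.** The two lemmas below are standard; see Ref. 14 for background.

**Lemma 3.1.**

(a) If $f\in\mathcal F_\kappa$, a sum of $t$ noise variables is of type $[1/t,\kappa/t]$, and $g_t$ is of type $[t,\kappa t]$.

(b) A density $g\in\mathcal F_\kappa$ has variance in $[1/\kappa,1]$ and mode $m\in[-1,1]$, and
$$(2\pi)^{-1/2}e^{-\kappa(x-m)^2/2}\le g(x)\le(\kappa/2\pi)^{1/2}e^{-(x-m)^2/2}.\tag{1}$$

**Proof.** (a) Let $f_i$ be of type $[\alpha_i,\beta_i]$, $i=1,2$. Put $\tilde f_i=e^{\alpha_ix^2/2}f_i$, $b=\alpha_2/(\alpha_1+\alpha_2)$, and $1/\alpha=1/\alpha_1+1/\alpha_2$. Then
$$e^{\alpha z^2/2}(f_1*f_2)(z)=\int\tilde f_1(bz+x)\,\tilde f_2((1-b)z-x)\,e^{-(\alpha_1+\alpha_2)x^2/2}\,dx.$$
This is log-concave in $z$ by Prékopa's theorem. With $\beta_i$ in place of $\alpha_i$, it is log-convex by Hölder's inequality. Induction and rescaling give (a).

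(b) Let $X$ have density $g=e^{-V}$. Integration by parts gives $E[(X-a)(V'(X)-V'(a))]=1$ for both $a=0$ and $a=m$. Hence $1/\kappa\le E[(X-a)^2]\le1$ in both cases, which bounds the variance and the mode. Integrating $e^{-\kappa(x-m)^2/2}\le g(x)/g(m)\le e^{-(x-m)^2/2}$ bounds $g(m)$ and gives (1). □

**Lemma 3.2.** If $f\in\mathcal F_\kappa$ and $Y(s)\le_dY(t)$, then $P(s)\ge P(t)$ in every problem.

**Proof.** Couple the two experiments by $Y_k(s)=T(Y_k(t))$, with $T$ increasing and 1-Lipschitz. Suppose that a good design $i$ wins at time $t$. For each bad $j$,
$$Y_j(s)-Y_i(s)\le(Y_j(t)-Y_i(t))^+\le J_i-J_j.$$
So the selection at time $s$ is also correct. □

**3.2. Sufficient Condition.** We need two published facts.

(F1) A random variable of type $[\alpha,\beta]$ is smaller in the order $\le_d$ than a normal variable of variance $1/\alpha$ (Ref. 8).

(F2) If $X\le_dX'$, and $Z$ has a log-concave density and is independent of both, then $Z+X\le_dZ+X'$ (Ref. 11).

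**Theorem 3.1.** Let $f\in\mathcal F_\kappa$ and $t<s$. If $s\ge(\kappa-1)t$, then $P(s)\ge P(t)$ in every problem. In particular, $P$ is always nondecreasing when $\kappa\le2$.

**Proof.** Let $S_t$ be the sum of the first $t$ noise variables of one design, and let $B_\tau$ be an independent standard Brownian motion. By Lemma 3.1 and (F1), $S_s-S_t\le_dB_{s-t}$. By (F2),
$$S_s\le_dS_t+B_{s-t}.\tag{2}$$

We now follow quantiles along the heat flow, as in Ref. 12. Let $e^{-W_\tau}$ be the density of $S_t+B_\tau$, and let $x_u(\tau)$ be its $u$-quantile. The proof of Lemma 3.1(a) gives $W_\tau''\le(t/\kappa+\tau)^{-1}$. The distribution function solves the heat equation, so $x_u'(\tau)=W_\tau'(x_u(\tau))/2$ for $\tau>0$. For $u<v$, the distance $\Delta=x_v-x_u$ therefore satisfies
$$\Delta'(\tau)\le\frac{\Delta(\tau)}{2(t/\kappa+\tau)}.$$
It is continuous at $\tau=0$, so $\Delta(s-t)\le\Delta(0)\sqrt{1+\kappa(s-t)/t}$. Together with (2), this gives
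$$Y(s)\le_d\frac{\sqrt{t^2+\kappa t(s-t)}}{s}\,Y(t).\tag{3}$$
The factor is at most one exactly when $\kappa t\le s+t$. Now apply Lemma 3.2. □

**Remark 3.1.** Caffarelli's bound, applied directly to $g_t$ and $g_s$, gives the factor $\sqrt{\kappa t/s}$ in (3). The improvement comes from paying for $\kappa$ only on the $s-t$ new observations.

**3.3. Tightness of the Condition.** Let $\mathcal V$ be the set of even functions $v$ with $v(0)=0$ and $1\le v''\le\kappa$. Let $Q_v$ be the inverse of $v$ on $[0,\infty)$.

Given $v\in\mathcal V$, $0\le\ell_1<\ell_2$, $\delta>0$, and $R\ge1$, define a *two-level problem* as follows.

- The noise density is proportional to $\exp(-R^2v(x/R))$. It belongs to $\mathcal F_\kappa$.
- There are $\lceil e^{R^2\ell_1}\rceil$ good designs, with distinct means in $[\delta R,\delta R+1]$.
- There are $\lceil e^{R^2\ell_2}\rceil$ bad designs, with distinct means in $[-1,0]$.

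Put
$$d_v(t)=Q_v(\ell_2/t)-Q_v(\ell_1/t).$$

**Lemma 3.3.** Fix $t,\ell_1,\ell_2,\delta$, and let $R\to\infty$.

(a) If $\ell_1>0$, then $P(t)\to1$ when $d_v(t)<\delta$, and $P(t)\to0$ when $d_v(t)>\delta$. The convergence is uniform over $v\in\mathcal V$ with $|d_v(t)-\delta|$ bounded away from zero.

(b) If $\ell_1=0$ and $\delta<Q_v(\ell_2/t)$, then $R^{-2}\log P(t)\to-t\,v(Q_v(\ell_2/t)-\delta)$.

**Proof.** For $x,\epsilon>0$, we have
$$(\epsilon/\sqrt{2\pi})^t\,e^{-R^2tv(x+\epsilon)}\le\mathrm{Prob}[Y(t)>Rx]\le\kappa^{t/2}e^{-R^2tv(x)}.\tag{4}$$
Indeed, $\int e^{-R^2v}$ lies between $\sqrt{2\pi/\kappa}/R$ and $\sqrt{2\pi}/R$. For the lower bound, require each observation divided by $R$ to lie in $(x,x+\epsilon)$. For the upper bound, integrate using
$$\sum_{i=1}^tv(y_i)\ge tv(x)+\frac12\sum_{i=1}^t(y_i-x)^2,\qquad\text{valid when }\sum_iy_i\ge tx.$$

For $\ell>0$, let $Z$ be the maximum of $\lceil e^{R^2\ell}\rceil$ independent copies of $Y(t)/R$. Put $q=Q_v(\ell/t)$, and take $\epsilon<\sqrt{2\ell/(\kappa t)}$, so that $\epsilon<q$. Since $v(q+\epsilon)\ge v(q)+\epsilon^2/2$ and $v(q-\epsilon/2)\le v(q)-\epsilon^2/8$, (4) gives
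$$\mathrm{Prob}[Z>q+\epsilon]\le2\kappa^{t/2}e^{-R^2t\epsilon^2/2},$$
$$\mathrm{Prob}[Z\le q-\epsilon]\le\exp\big(-(\epsilon/\sqrt{8\pi})^te^{R^2t\epsilon^2/8}\big).$$
These bounds do not depend on $v$, and they prove (a).

For (b), take $\ell=\ell_2$. For large $R$, independence gives
$$P(t)\ge\tfrac12\mathrm{Prob}[Y(t)>R(q-\delta+\epsilon)],$$
$$P(t)\le\mathrm{Prob}[Y(t)>R(q-\delta-2\epsilon)]+\mathrm{Prob}[Z\le q-\epsilon].$$
The last term is doubly exponentially small. Apply (4), and let $R\to\infty$ and then $\epsilon\to0$. □

The extremal examples are explicit:
$$f_R(x)\propto\exp\Big(-\frac{x^2}2-\frac{\kappa-1}2\big((|x|-R)^+\big)^2\Big).\tag{5}$$
They are symmetric, lie in $\mathcal F_\kappa$, and tend to the standard normal density in total variation as $R\to\infty$.

**Theorem 3.2.** Let $t<s<(\kappa-1)t$. As $R\to\infty$:

(a) there are problems with noise $f_R$ for which $P(t)\to1$ and $P(s)\to0$;

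(b) there are problems with noise $f_R$ and $M=1$ for which $P(s)/P(t)\to0$.

In particular, for any $\kappa>2$, this applies with $s=t+1$ whenever $t>1/(\kappa-2)$.

**Proof.** The density (5) corresponds to
$$v(x)=x^2/2+(\kappa-1)((|x|-1)^+)^2/2.\tag{6}$$
Take $\ell_2=s/2$ and put $b(u)=u\,v'(Q_v(\ell_2/u))$. For $x\ge1$ we have $v'(x)^2=1+\kappa(2v(x)-1)$. Hence
$$b(t)^2=t^2+\kappa t(s-t)>s^2=b(s)^2.$$

As $\ell_1\uparrow\ell_2$, we have $d_v(u)/(\ell_2-\ell_1)\to1/b(u)$. So we can fix $\ell_1>0$ and $\delta$ with $d_v(t)<\delta<d_v(s)$. Lemma 3.3(a) proves (a).

For (b), take $\ell_1=0$. As $\delta\downarrow0$,
$$-u\,v(Q_v(\ell_2/u)-\delta)=-\ell_2+\delta\,b(u)+o(\delta).$$
For small fixed $\delta$, this is strictly larger at $u=t$ than at $u=s$. Apply Lemma 3.3(b). □

Above the threshold, the values of $P$ on a whole window can be prescribed.

**Theorem 3.3.** Let $\kappa>2$, let $t_1<\dots<t_k<\kappa t_1/2$ be positive integers, and let $p_1,\dots,p_k\in(0,1)$. There are a symmetric $f\in\mathcal F_\kappa$ and a problem with noise $f$ such that $P(t_j)=p_j$ for every $j$.

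**Proof.** Put $x_*=1+\frac12\log(\kappa/2)$. Let $v_0\in\mathcal V$ equal $x^2/2$ on $[0,1]$ and $e^{2(x-1)}/2$ on $[1,x_*]$, with $v_0''=\kappa$ beyond $x_*$.

Choose $\ell_1<\ell_2$ in $(t_k/2,\kappa t_1/4)$ so that the $2k$ points $x_{ij}=Q_{v_0}(\ell_i/t_j)$ are distinct. They lie in $(1,x_*)$, where $2<v_0''<\kappa$. For every $j$,
$$d_{v_0}(t_j)=\tfrac12\log(\ell_2/\ell_1)=:\delta.$$

Choose smooth even functions $\beta_j$, compactly supported in $\{1<|x|<x_*\}$, equal to one at $x_{2j}$ and zero at the other $2k-1$ points. For small $\epsilon>0$, the function $v_z=v_0+\sum_jz_j\beta_j$ lies in $\mathcal V$ for every $z\in[-\epsilon,\epsilon]^k$.

The point $Q_{v_z}(\ell_1/t_j)=x_{1j}$ does not move with $z$. The difference $Q_{v_z}(\ell_2/t_j)-x_{2j}$ has the sign of $-z_j$. Hence $d_{v_z}(t_j)<\delta$ on the face $z_j=\epsilon$, and $d_{v_z}(t_j)>\delta$ on the face $z_j=-\epsilon$. By compactness, both inequalities hold with a uniform margin.

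By Lemma 3.3(a), we can fix $R$ and the means so that, for every $j$, $P(t_j)-p_j$ is positive on the first face and negative on the second. These $k$ functions are continuous in $z$. The Poincaré–Miranda theorem (Ref. 15) states that continuous functions with such signs on opposite faces of a cube have a common zero. □

## 4. Onset of Monotonicity

Let $t^*(f,N)$ be the least $t_0\ge1$ such that $P$ is nondecreasing on $\{t\ge t_0\}$ in every problem with $N$ designs and noise $f$. Define
$$K(u)=\log E[e^{u\xi}],\qquad H(x)=\sup_u\,(ux-K(u)),\qquad r=H/H',$$
and
$$\gamma=\gamma(f)=\inf_{x>0}r'(x)=1-\sup_{x>0}\frac{H(x)H''(x)}{H'(x)^2}.$$
Thus $H$ is the Cramér rate function, and $\gamma\ge0$ exactly when $\log H$ is concave on $(0,\infty)$.

Throughout this section, $f\in\mathcal F_\kappa$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\kappa$ and may change from line to line.

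**4.1. Effect of One Observation.** We first describe the increasing map that carries $g_t$ to $g_{t+1}$, uniformly on the real line.

**Lemma 4.1.**

(a) We have $1\le H''\le\kappa$. The function $r$ extends smoothly to $0$, with $r(0)=0$ and $r'(0)=1/2$. Moreover, $1/(2\kappa)\le r(x)/x\le1$ for $x\ne0$, and $|r'|+|r''|\le C$.

(b) There are functions $A,B$, with first and second derivatives bounded by $C$, such that, for $t\ge C$ and all $x$,
$$\log g_t(x)=\tfrac12\log(t/2\pi)-tH(x)+A(x)+B(x)/t+O(t^{-3/2}).\tag{7}$$
Also $|B|\le C$.

**Proof.** After centering, each tilted density $e^{uy-K(u)}f(y)$ belongs to $\mathcal F_\kappa$. By Lemma 3.1(b), $1/\kappa\le K''\le1$, and each higher derivative of $K$, being a cumulant, is bounded uniformly in $u$. Since $H'=(K')^{-1}$, we get $1\le H''\le\kappa$, and each higher derivative of $H$ is bounded.

As $H(0)=H'(0)=0$, we can write $H=x^2u_1$ and $H'=xu_2$, where
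$$u_1(x)=\int_0^1(1-y)H''(yx)\,dy,\qquad u_2(x)=\int_0^1H''(yx)\,dy.$$
These functions have bounded derivatives, with $1/2\le u_1\le u_2$ and $1\le u_2\le\kappa$. Part (a) follows from $r=xu_1/u_2$ and $r'=1-u_1H''/u_2^2$.

For (b), tilt with $u=H'(x)$. Then
$$g_t(x)=\sqrt{tH''(x)}\,e^{-tH(x)}\,p_{t,u}(0),$$
where $p_{t,u}$ is the density of the standardized sum of $t$ tilted variables. The local Edgeworth expansion (Ref. 16, Section XVI.2) gives
$$\sqrt{2\pi}\,p_{t,u}(0)=1+\frac{B(x)}t+O(t^{-3/2}),\qquad B(x)=\frac{K^{(4)}(u)}{8K''(u)^2}-\frac{5K'''(u)^2}{24K''(u)^3}.$$
In the Fourier inversion proof, the remainder is controlled by the variance, the fifth absolute moment, $\int|\chi|^2$, and the quantities $\sup_{|y|\ge\epsilon}|\chi(y)|<1$. Here $\chi$ is the characteristic function of the centered tilted law. All these controls are uniform in $u$. The variance lies in $[1/\kappa,1]$, and the upper bound in (1) handles the moment and $\int|\chi|^2$. The lower bound in (1) provides a uniform component on $[-1,1]$, so $|\chi(y)|\le1-c+c|\sin y|/|y|$. Taking logarithms gives (7), with $A=\frac12\log H''$. □

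The next lemma converts an estimate for densities into one for the transport map.

**Lemma 4.2.** Let $g\in\mathcal F_\kappa$, and let $q$ be a positive continuous density. Suppose that $\rho=\log(q/g)$ satisfies
$$|\rho(z)-\rho(y)|\le\eta\Big(1+\int_y^z(1+|x|)\,dx\Big),\qquad y<z.\tag{8}$$
If $\eta\le c$, the increasing map $S$ carrying $q$ to $g$ satisfies $|S'-1|\le C\eta$ everywhere.

**Proof.** By reflection, it suffices to consider $y\ge0$. Let $Z$ have density $g=e^{-W}$. Put $\Lambda(y)=-\log\mathrm{Prob}[Z>y]$ and $h=\Lambda'$. Define $\Lambda_q,h_q$ in the same way for $q$.

Differentiating $1/h(y)=\int_0^\infty e^{W(y)-W(y+x)}dx$ shows that $h$ is nondecreasing on $\mathbb R$ and that
$$h'(y)\le\kappa\,h(y)\,E[Z-y\mid Z>y]\le\kappa.$$
The last step uses the monotonicity of $h$. Hence, for all real $y,z$,
$$|h(z)^2-h(y)^2|\le2\kappa|\Lambda(z)-\Lambda(y)|.\tag{9}$$
By (1), $h(0)\ge c$ and $\Lambda(0)\le C$. Also $h(y)\ge W'(y)\ge y-1$ for $y\ge1$. Thus, for $y\ge0$,
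$$h(y)\ge c(1+y),\qquad1+\Lambda(y)\le C+y\,h(y)\le Ch(y)^2.\tag{10}$$

Given $Z>y$, the variable $\mathcal E=\Lambda(Z)-\Lambda(y)$ is standard exponential. By (8) and (10), $|\rho(Z)-\rho(y)|\le C\eta(1+\mathcal E)$. Therefore
$$h(y)/h_q(y)=E[e^{\rho(Z)-\rho(y)}\mid Z>y]=1+O(\eta),\qquad y\ge0.\tag{11}$$

Next, (8) gives $|\rho(x)-\rho(0)|\le C\eta(1+x^2)$. Integrating $ge^\rho$ with the help of (1) gives first $\rho(0)=O(\eta)$, and then $\Lambda_q(0)=\Lambda(0)+O(\eta)$. With (11), this yields
$$\Lambda(S(y))=\Lambda_q(y)=\Lambda(y)+O\big(\eta(1+\Lambda(y))\big).$$
By (9) and (10), $h(S(y))=h(y)(1+O(\eta))$. Finally, $S'(y)=h_q(y)/h(S(y))=1+O(\eta)$. □

**Lemma 4.3.** Let $T$ be the increasing map carrying $g_t$ to $g_{t+1}$, and put $\omega(x)=x-T(x)$. There is $a_0>0$, depending only on $\kappa$, such that, for $t\ge C$ and $x<x'$:

(a) $|\omega(x')-\omega(x)|\le C(x'-x)/t$;

(b) $\omega(x')-\omega(x)\ge c(x'-x)/t$ if $[x,x']$ meets $[-a_0,a_0]$;

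(c) $\omega(x')-\omega(x)\ge c\gamma(x'-x)/t$ if $\gamma>0$, $t\ge C\gamma^{-2}$, and $x'\ge-a_0$.

**Proof.** Let $\phi_\sigma$ be the flow of $dx/d\sigma=r(x)$, and put $\epsilon=\log(1+1/t)$. Then
$$H(\phi_\sigma(x))=e^\sigma H(x),\qquad\log\phi_\sigma'(x)=\int_0^\sigma r'(\phi_u(x))\,du.$$
The density of $\phi_{-\epsilon}(Y(t))$ is $q=(g_t\circ\phi_\epsilon)\phi_\epsilon'$. When we compare $q$ with $g_{t+1}$ using (7), the terms containing $H$ cancel. What remains is
$$\log\frac{q(x)}{g_{t+1}(x)}=-\frac\epsilon2+\int_0^\epsilon U(\phi_\sigma(x))\,d\sigma+O(t^{-3/2}),\qquad U=r'+(A'+B'/t)\,r.$$
Since $|U'(x)|\le C(1+|x|)$, the integral has derivative $O((1+|x|)/t)$.

In the variable $y=\sqrt{t+1}\,x$, the density $g_{t+1}$ belongs to $\mathcal F_\kappa$, and (8) holds with $\eta=Ct^{-3/2}$. By Lemma 4.2, $T=S\circ\phi_{-\epsilon}$ with $S'=1+O(t^{-3/2})$. Consequently,
$$\omega(x')-\omega(x)=\int_0^\epsilon\big[r(\phi_{-\sigma}(x'))-r(\phi_{-\sigma}(x))\big]\,d\sigma+O(t^{-3/2})(x'-x).\tag{12}$$
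The maps $\phi_{-\sigma}$ here change lengths by a factor $1+O(1/t)$. This proves (a).

Choose $a_0$ so that $r'\ge1/4$ on $[-4\kappa a_0,4\kappa a_0]$. If $|x|\le a_0$ and $x'>4\kappa a_0$, then
$$r(x')-r(x)\ge x'/(2\kappa)-a_0\ge(x'-x)/(8\kappa).$$
The corresponding estimate holds on the left. By splitting an interval at a point of $[-a_0,a_0]$, we see that the secant slope of $r$ is at least $1/(8\kappa)$ on every interval meeting $[-a_0,a_0]$. The backward flow moves points toward $0$, so it preserves this family of intervals. Now (12) gives (b).

For (c), note that $\gamma\le1/2$. Either (b) applies, or $[x,x']\subset(0,\infty)$. In the second case, use (12) and $r'\ge\gamma$ on $(0,\infty)$. □

**4.2. Bounds on the Onset Time.**

**Theorem 4.1.** Let $f\in\mathcal F_\kappa$.

(a) For every $N\ge2$, $t^*(f,N)\le C\log N$.

(b) If $\gamma(f)>0$, then $t^*(f,N)\le C\gamma(f)^{-2}$ for every $N$.

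(c) If $\gamma(f)<0$, then $\liminf_{N\to\infty}t^*(f,N)/\log N>0$. In fact, there are problems with $N$ designs and times $t_N<s_N$, both of order $\log N$, for which $P(t_N)\to1$ and $P(s_N)\to0$.

(d) If $\kappa>2$, then $\gamma(f_R)<0$ for all large $R$.

Hence $\sup_{f\in\mathcal F_\kappa}t^*(f,N)$ equals $1$ for $\kappa\le2$ and is of exact order $\log N$ for $\kappa>2$.

**Proof.** *Step 1. Interpolation.* Put $a=a_0/7$ and $T_\tau(x)=x-\tau\omega(x)$ for $0\le\tau\le1$. The map $T$ sends the median of $g_t$ to that of $g_{t+1}$, and both medians are $O(t^{-1/2})$. By Lemma 4.3(a), for $t\ge C$,
$$1/2\le T_\tau'\le2,\qquad|T_\tau(0)|\le a/2.\tag{13}$$

Let $g$ and $G$ be the density and distribution function of $T_\tau(Y(t))$. Put $\lambda=g/G$ and $w=\omega\circ T_\tau^{-1}$. By (13), $T_\tau^{-1}$ maps $[-3a,3a]$ into $[-a_0,a_0]$. So Lemma 4.3 holds for $w$, with $3a$ in place of $a_0$.

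For the log-concave density $g_t$, the ratio of density to distribution function is nonincreasing. By (13),
$$\lambda(y')\le4\lambda(y),\qquad y'\ge y.\tag{14}$$

Put $\zeta=4e^{-a^2t/32}$, which is at most $1/4$ for $t\ge C$. We claim that
$$g(y+a)\le\zeta g(y)\ \ (y\ge a),\qquad g(y-a)\le\zeta g(y)\ \ (y\le-a),\qquad1-G(a)\le\zeta.\tag{15}$$
If $y\ge a$, then $x=T_\tau^{-1}(y)\ge a/4$, which is to the right of the mode of $g_t$. Also $x'=T_\tau^{-1}(y+a)\ge x+a/2$. Since $g_t$ is of type $[t,\kappa t]$, we have $g_t(x')\le e^{-a^2t/8}g_t(x)$. This gives the first inequality, and the second is symmetric. The third follows from the Chernoff bound and $H(a/4)\ge a^2/32$.

*Step 2. Derivative of the selection probability.* Let $p(\tau)$ be the probability of correct selection with errors $T_\tau(Y_k(t))$. Then $p(0)=P(t)$ and $p(1)=P(t+1)$. Write $y_k=z-J_k$, and define
$$m_{ij}(z)=g(y_i)\,g(y_j)\prod_{l\ne i,j}G(y_l),\qquad\mu_{ij}=\int m_{ij}(z)\,dz.$$

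Design $j$ wins with probability $E\prod_{l\ne j}G(T_\tau(Y(t))+J_j-J_l)$. Since $\partial_\tau G=gw$, the derivative of this probability is
$$\sum_{i\ne j}\int(w(y_i)-w(y_j))\,m_{ij}(z)\,dz.$$
Differentiation under the expectation is valid because $g$ is bounded and $w$ is Lipschitz, uniformly in $\tau$. In the sum over bad $j$, the terms with two bad designs cancel in pairs. Thus
$$p'(\tau)=\sum_{i\le M<j}\int(w(y_j)-w(y_i))\,m_{ij}(z)\,dz.\tag{16}$$
Here $y_j-y_i=J_i-J_j>0$. If $y_j\le-a$, then (15) gives $m_{ij}(z-a)\le\zeta m_{ij}(z)$. Hence
$$\int_{y_j<-2a}m_{ij}\,dz\le\zeta\mu_{ij}.\tag{17}$$

*Step 3. Proof of (b).* Let $t\ge C\gamma^{-2}$. Use Lemma 4.3(c) where $y_j\ge-2a$, and Lemma 4.3(a) elsewhere. By (17), each term of (16) is at least
$$(J_i-J_j)\,\mu_{ij}\,t^{-1}\big[c\gamma(1-\zeta)-C\zeta\big].$$
This is nonnegative because $\gamma\ge t^{-1/2}$ and $t\ge C$.

*Step 4. Proof of (a).* Individual terms of (16) may now be negative. We dominate them by the term of the best design. By taking $t\ge C\log N$, we can make $N\zeta$ smaller than any prescribed positive constant.

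Fix a bad $j$, and put $\delta=J_1-J_j$. If $y_1\ge a$, then every $y_l\ge a$, and (15) gives
$$m_{1j}(z+a)\le\zeta^2(1-\zeta)^{-N}m_{1j}(z)\le\zeta m_{1j}(z).$$
Together with (17), this shows that the complement of
$$\Omega=\{z:\ y_1\le2a,\ y_j\ge-2a\}$$
has $m_{1j}$-mass at most $2\zeta\mu_{1j}$.

The contribution of $j$ to (16) is $\int D\,m_{1j}\,dz$, where
$$D(z)=\sum_{i\le M}(w(y_j)-w(y_i))\,\frac{\lambda(y_i)}{\lambda(y_1)}.$$
Since $y_1\le y_i<y_j=y_1+\delta$, Lemma 4.3(a) and (14) give $D\ge-CN\delta/t$ everywhere.

On $\Omega$, Lemma 4.3(b) shows that the term $i=1$ is at least $c\delta/t$, and that all terms with $y_i\le3a$ are nonnegative. For $y_i>3a$, (14) and (15) give
$$\lambda(y_i)/\lambda(y_1)\le16\,\lambda(3a)/\lambda(2a)\le16\zeta.$$
Altogether,
$$\int D\,m_{1j}\,dz\ge\delta\,\mu_{1j}\,t^{-1}\big[c(1-2\zeta)-CN\zeta\big]\ge0.$$
Summing over $j$ and integrating over $\tau$ proves (a).

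*Step 5. Proof of (c).* Let $Q$ be the inverse of $H$ on $[0,\infty)$. The derivative of $u\mapsto Q(e^u)$ is $r(Q(e^u))$. Since $\gamma<0$, it is strictly decreasing on some interval. So there are $y>0$, $\beta>1$, and $\delta>0$ with
$$Q(\beta^2y)-Q(\beta y)<\delta<Q(\beta y)-Q(y).\tag{18}$$

Cramér's theorem states that $t^{-1}\log\mathrm{Prob}[Y(t)>x]\to-H(x)$ for $x>0$. Therefore, if $t\to\infty$ and $t^{-1}\log n\to b>0$, the maximum of $n$ independent copies of $Y(t)$ tends to $Q(b)$ in probability. Take
$$M=\lceil N^{1/\beta}\rceil,\qquad t_N=\lfloor(\log N)/(\beta^2y)\rfloor,\qquad s_N=\lfloor\beta t_N\rfloor.$$
Place the good means within $1/N$ of $\delta$ and the bad means within $1/N$ of $0$.

At time $t_N$, the best good and best bad estimates tend to $\delta+Q(\beta y)$ and $Q(\beta^2y)$, respectively. At time $s_N$, they tend to $\delta+Q(y)$ and $Q(\beta y)$. Now (18) proves (c).

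*Step 6. Proof of (d).* Let $V(x)=R^2v(x/R)$ with $v$ as in (6), and let $V^*$ be its Legendre transform. The integral $\int e^{ux-V(x)-V^*(u)}dx$ lies in $[\sqrt{2\pi/\kappa},\sqrt{2\pi}]$, and $V^*(0)=0$. Hence $|K-V^*|\le\frac12\log\kappa$, and so $|H-V|\le\frac12\log\kappa$. Thus $R^{-2}H(Rx)\to v(x)$.

As $x\downarrow1$, we have $vv''/v'^2\to\kappa/2>1$. So $\log v$ strictly violates midpoint concavity at some pair of positive points. The violation persists for $\log H(R\,\cdot)$ when $R$ is large, and therefore $\gamma(f_R)<0$.

The final assertion combines (a), (c), (d), and Theorem 3.1. □

## 5. Unequal Noise Scales

Dai's theorem allows unequal variances, whereas (A1) does not. This restriction cannot be removed from Theorem 3.1 for any nonnormal density. The obstruction is that the scale of a design's noise affects its chance of winning even when all means agree, an effect studied by Evans, Rivest, and Stark (Ref. 17).

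**Theorem 5.1.** Let the $\xi_{k,i}$ be i.i.d. with mean zero, variance one, and continuous distribution function $F$. Let $L(\theta_k,t)=J_k+\sigma_kY_k(t)$. Then $P$ is nondecreasing for all $N$, $M$, means $J_k$, and scales $\sigma_k>0$ if and only if $F$ is the standard normal distribution function $\Phi$.

**Proof.** Sufficiency is Theorem 5.2(a) of Ref. 2. For necessity, fix $n\ge1$ and $\sigma>0$, and put
$$b(t)=\mathrm{Prob}\Big[\sigma Y_0(t)>\max_{1\le k\le n}Y_k(t)\Big].$$
Ties have probability zero, so $P(t)$ is continuous in the means. Make design $0$ the only good design, and let all means tend to zero. This shows that $b$ is nondecreasing. Making it the only bad design shows that $1-b$ is nondecreasing. Hence $b$ is constant.

Comparing $b(1)$ with the limit given by the central limit theorem, we obtain
$$E[F(\sigma\xi)^n]=E[\Phi(\sigma Z)^n],\qquad n\ge1,$$
where $Z$ is standard normal. Bounded variables are determined in law by their moments. Equating the quantile functions gives
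$$F(\sigma F^{-1}(u))=\Phi(\sigma\Phi^{-1}(u)),\qquad\sigma>0,\quad0<u<1.$$
Taking $u=\Phi(\pm1)$, we find $a_+,a_->0$ such that $F(x)=\Phi(x/a_+)$ for $x>0$ and $F(x)=\Phi(x/a_-)$ for $x<0$. Mean zero forces $a_+=a_-$, and variance one forces both to equal one. □

## 6. Conclusions

For i.i.d. additive noise with $1\le V''\le\kappa$, the monotonicity of ordinal comparison extends from the normal law exactly as far as $\kappa=2$. Beyond that value, a single further observation of each design can turn an almost certainly correct selection into an almost certainly wrong one. Such failures can occur up to times of order $\log N$ and no later. The following questions are not settled here.

(i) For an individual density with $\gamma(f)=0$ that is not covered by Theorem 3.1, we have only the bound $t^*(f,N)=O(\log N)$.

(ii) Our examples use many designs. Theorem 4.1(a) shows that exponentially many in $t$ are needed for fixed $\kappa$, but the best exponent is not determined.

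(iii) A noise term shared by all designs cancels, so it is covered by the results. Other dependence between designs, and the dependence in time found in regenerative simulation, are not.

## References

1. HO, Y. C., SREENIVAS, R. S., and VAKILI, P., *Ordinal Optimization of DEDS*, Discrete Event Dynamic Systems, Vol. 2, pp. 61–88, 1992.
2. DAI, L., *Convergence Properties of Ordinal Comparison in the Simulation of Discrete Event Dynamic Systems*, Journal of Optimization Theory and Applications, Vol. 91, pp. 363–388, 1996.
3. DAI, L., and CHEN, C. H., *Rates of Convergence of Ordinal Comparison for Dependent Discrete Event Dynamic Systems*, Journal of Optimization Theory and Applications, Vol. 94, pp. 29–54, 1997.
4. GLYNN, P., and JUNEJA, S., *A Large Deviations Perspective on Ordinal Optimization*, Proceedings of the 2004 Winter Simulation Conference, 2004.
5. LI, Z., and WAN, Y., *Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations*, arXiv:2611.41669, 2026.
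6. PENG, Y., CHEN, C. H., FU, M. C., and HU, J. Q., *Non-Monotonicity of Probability of Correct Selection*, Proceedings of the 2015 Winter Simulation Conference, 2015.
7. PROSCHAN, F., *Peakedness of Distributions of Convex Combinations*, Annals of Mathematical Statistics, Vol. 36, pp. 1703–1706, 1965.
8. CAFFARELLI, L. A., *Monotonicity Properties of Optimal Transportation and the FKG and Related Inequalities*, Communications in Mathematical Physics, Vol. 214, pp. 547–563, 2000.
9. LEHMANN, E. L., *Comparing Location Experiments*, Annals of Statistics, Vol. 16, pp. 521–533, 1988.
10. RYVKIN, D., and DRUGOV, M., *Tournaments*, Working Paper, 2017.
11. LEWIS, T., and THOMPSON, J. W., *Dispersive Distributions, and the Connection between Dispersivity and Strong Unimodality*, Journal of Applied Probability, Vol. 18, pp. 76–90, 1981.
12. KIM, Y. H., and MILMAN, E., *A Generalization of Caffarelli's Contraction Theorem via (Reverse) Heat Flow*, Mathematische Annalen, Vol. 354, pp. 827–862, 2012.
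13. DANIELS, H. E., *Saddlepoint Approximations in Statistics*, Annals of Mathematical Statistics, Vol. 25, pp. 631–650, 1954.
14. SAUMARD, A., and WELLNER, J. A., *Log-Concavity and Strong Log-Concavity: A Review*, Statistics Surveys, Vol. 8, pp. 45–114, 2014.
15. KULPA, W., *The Poincaré–Miranda Theorem*, American Mathematical Monthly, Vol. 104, pp. 545–550, 1997.
16. FELLER, W., *An Introduction to Probability Theory and Its Applications, Vol. 2*, 2nd Edition, John Wiley and Sons, New York, New York, 1971.
17. EVANS, S. N., RIVEST, R. L., and STARK, P. B., *Leading the Field: Fortune Favors the Bold in Thurstonian Choice Models*, Bernoulli, Vol. 25, pp. 26–46, 2019.
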